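# Skewness shifts a phase transition in high-dimensional random geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetrically distributed coefficients, the solvability of a random homogeneous linear program is governed by Cover's counting formula. We determine what replaces this formula in the critical window when symmetry is dropped. We assume i.i.d. centered coefficients with all moments finite, and that the numbers of sign-constrained variables and of inequalities are both proportional to the size of the problem. The transition keeps its Gaussian profile and its width, but is displaced, on the scale of that width, by an explicit multiple of the skewness. In particular, if an $n\times n$ zero-sum game has such pay-offs, with variance one and third moment $\mu_3$, then $n$ times its value converges in law to $\mathcal N(-\tfrac23\mu_3,\ \pi^2/4)$. This also gives the critical law of the Maximal Loss of a portfolio without short positions.

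## 1. Introduction

Many questions about random data in high dimensions come down to the solvability of a homogeneous linear program. Examples are the separation of points by a hyperplane [2,3], the sign of the value of a zero-sum game [4,5], and the appearance of a spurious arbitrage in a sample of asset returns. Prüser, Kondor and Engel [1] trace these problems to a common geometric phase transition and stress its universality. To leading order, the position of such transitions is indeed insensitive to the distribution of the data [6,7]. For a problem of size $n$, however, the whole transition takes place in a window of width $\sqrt n$, which leading-order results do not resolve.

The exact formulas that describe this window rest on flipping signs, and therefore need symmetric distributions [1–4]. Tikhomirov [8] extended Wendel's formula to symmetric subgaussian entries with atoms. For Gaussian games, Cosson and Massoulié [9] bounded the fluctuations of the value by $O(1/n)$. The closest result to ours is that of Zhou [10], who obtained the joint Gaussian limit of the value and the support size of nearly square games for symmetric atomless pay-offs of finite variance.

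In this paper we remove the symmetry assumption, for i.i.d. entries with all moments finite and programs with proportionally many sign constraints and inequalities. Cover's formula then fails, even asymptotically, unless the third moment vanishes, and we find the formula that replaces it. For example, the value of a large square game with exponential pay-offs exceeds the mean pay-off with probability about $0.198$ rather than $1/2$.

Sign flips are replaced by an exact likelihood ratio between problems of different sizes. It is a two-sided version of a counting argument from random sampling and scenario optimization [11,12], and it yields a central limit theorem for the out-of-sample violation probabilities of the optimal strategies. To pass from these probabilities to the value, we prove that the optimal strategies have no large weights and apply an Edgeworth expansion.

## 2. Dichotomies with sign constraints

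Let $r=(r_i^t)$ be a matrix of independent copies of a random variable $\xi$, with rows $r_i$ (assets) and columns $r^t$ (observations). There are $N$ *constrained* and $N'$ *free* rows, and $T$ constrained and $T'$ free columns. Let $P$ be the cone of vectors $w$, indexed by the rows, whose constrained coordinates are non-negative. Let $Q$ be the corresponding cone for the columns. In either space, $e$ is the indicator vector of the constrained coordinates.

We ask for a non-zero solution of
$$
w\in P,\qquad w\cdot r^t\ge0\quad(t\text{ constrained}),\qquad w\cdot r^t=0\quad(t\text{ free}).\tag{1}
$$
Put
$$
d=\frac N2+N',\qquad d^*=\frac T2+T'.
$$
For symmetric atomless $\xi$, Cover's formula applies with $N+T$ points in dimension $N+N'-T'$. The probability of a solution is then asymptotically $\Phi\big(2(d-d^*)/\sqrt{N+T}\big)$, where $\Phi$ is the standard normal distribution function. We write $\varphi=\Phi'$ and $\varphi_0=(2\pi)^{-1/2}$.

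The margin by which (1) is solvable is
$$
v=\sup\{\tau:\ w\in P,\ e\cdot w=1,\ w\cdot r^t\ge\tau\ (t\text{ constrained}),\ w\cdot r^t=0\ (t\text{ free})\}.\tag{2}
$$
For $N'=T'=0$ this is the value of the game $r$. In that case $-v$ is the Maximal Loss of [1] with short positions banned and weights summing to one.

The dual of (2) minimizes $\tau$ over $q\in Q$ with $e\cdot q=1$, subject to $r_i\cdot q\le\tau$ for constrained $i$ and $r_i\cdot q=0$ for free $i$. If both programs are feasible, they have optimal solutions $w,q$ with common value $v$. We call $(w,q,v)$ an *equilibrium*. It satisfies
$$
w'\cdot rq\le v\le w\cdot rq'\qquad\text{for all }w'\in P,\ q'\in Q\text{ with }e\cdot w'=e\cdot q'=1.\tag{3}
$$

The sizes depend on a parameter $n\to\infty$, and we always assume
$$
N\asymp n,\qquad T\asymp n,\qquad N',T'=O(n).
$$
They are *critical* if $d-d^*=O(\sqrt n)$ and *near-critical* if $d-d^*=O(n^{4/5})$. The abbreviation w.h.p. means with probability tending to one.

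**Theorem 1.** *Let $\xi$ have mean $0$, variance $1$, third moment $\mu_3$ and all moments finite. Let the sizes be critical.*

*(a) An equilibrium exists w.h.p., and*
$$
\frac{2}{\sqrt{N+T}}\left[\frac{NT}{\pi\sqrt d}\Big(v+\frac{\mu_3}{3d}\Big)-(d-d^*)\right]\ \Longrightarrow\ \mathcal N(0,1).
$$

*(b) The system (1) has a non-zero solution with probability*
$$
\Phi\left(\frac{2}{\sqrt{N+T}}\Big[d-d^*-\frac{\mu_3\,NT}{3\pi\, d^{3/2}}\Big]\right)+o(1).
$$

*(c) Suppose in addition that $\xi$ is atomless. Then the equilibrium is w.h.p. unique. Let $K$ be the number of constrained rows with $w_i>0$. There are variables $Z_1,Z_2$, converging jointly to independent standard normals, such that*
$$
\frac{NT}{\pi\sqrt d}\Big(v+\frac{\mu_3}{3d}\Big)=d-d^*+\frac{\sqrt N Z_1-\sqrt T Z_2}{2}+o_P(\sqrt n),\tag{4}
$$
$$
K+N'=\frac{d+d^*}{2}+\frac{\sqrt N Z_1+\sqrt T Z_2}{4}+o_P(\sqrt n).\tag{5}
$$

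Thus skewness shifts the optimal value, but not the limit law of the number of assets held.

## 3. The Maximal Loss in the critical window

This section proves Theorem 1. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants independent of $n$.

### 3.1. Bounded returns

Since all moments are finite, there is $B=n^{o(1)}$ with $\mathbb P(|\xi|>B)\le n^{-10}$. Condition $\xi$ on $|\xi|\le B$, and restore the zero mean by mixing in the uniform law on $[1,2]$ or $[-2,-1]$ with weight $O(n^{-5})$. The new matrix can be coupled to equal the old one w.h.p. Rescaling to variance one multiplies $v$ by $1+o(1)$ and leaves $w,q$ unchanged.

Enlarging $B$ if necessary, we may therefore work with an $n$-dependent law such that
$$
|\xi|\le B=n^{o(1)},\qquad \mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb E\xi^3\to\mu_3,\qquad \mathbb E\xi^4\le C.
$$
It converges weakly to the original law, and is atomless if that law is.

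Let $\boldsymbol\xi$ denote a fresh vector of independent copies of $\xi$. The fourth moment bound with Hölder's inequality, and the Berry–Esseen theorem, give for unit vectors $x$
$$
\mathbb E(x\cdot\boldsymbol\xi)_+\ge c,\qquad \sup_\tau|\mathbb P(x\cdot\boldsymbol\xi\le\tau)-\Phi(\tau)|\le C\|x\|_\infty.\tag{6}
$$
We also use the standard symmetrization, contraction and concentration inequalities [14]. One of them is Talagrand's: a convex $L$-Lipschitz function of $\boldsymbol\xi$ deviates from its mean by more than $s$ with probability at most $C\exp(-cs^2/(BL)^2)$.

The substitution $r\mapsto-r^\top$ maps $(w,q,v)$ to $(q,w,-v)$. Every statement about rows therefore has a counterpart for columns.

### 3.2. The optimal portfolio to leading order

Let $\Pi_P,\Pi_Q$ be the Euclidean projections onto $P,Q$; they take positive parts of the constrained coordinates. For a standard Gaussian vector $h$ put $\hat h=\Pi_Ph/|\Pi_Ph|$. A standard normal variable $G$ has $\mathbb EG_+=\varphi_0$ and $\mathbb EG_+^3=2\varphi_0$. By the law of large numbers there is $\eta_n\to0$ such that w.h.p. $\hat h$ lies in the set $\mathcal G$ of unit vectors $g\in P$ with the following properties:

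- $\|g\|_\infty\le n^{-1/2}\log n$;
- $|\sqrt d\,(e\cdot g)/N-\varphi_0|\le\eta_n$ and $|d^{3/2}N^{-1}\sum_i g_i^3-2\varphi_0|\le\eta_n$;
- the empirical law of $\sqrt d\,g_i$ over the constrained $i$ is within $\eta_n$ of the law of $G_+$ in bounded-Lipschitz distance.

Define $\mathcal G^*\subset Q$ in the same way. The next lemma is proved in the appendix.

**Lemma 2.** *For near-critical sizes, w.h.p. all unit vectors $x\in P$ and all $\kappa\in[0,1]$ satisfy*
$$
|\Pi_Q(\kappa e-r^\top x)|\ \ge\ c\sqrt n\,\big(\kappa+\operatorname{dist}(x,\mathcal G)^2\big)-n^{0.46}.
$$

**Corollary 3.** *For near-critical sizes the following hold w.h.p. An equilibrium exists, and (1) has a non-zero solution if and only if $v\ge0$. Every equilibrium satisfies*
$$
|v|\le Cn^{-0.54},\qquad \operatorname{dist}\Big(\frac w{|w|},\mathcal G\Big)+\operatorname{dist}\Big(\frac q{|q|},\mathcal G^*\Big)\le Cn^{-0.02},\tag{7}
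$$
$$
\frac1{|w|}=(1+o(1))\frac{\varphi_0N}{\sqrt d},\qquad \frac1{|q|}=(1+o(1))\frac{\varphi_0T}{\sqrt d}.\tag{8}
$$

*Proof.* Apply Lemma 2 to $r$ and to $-r^\top$. Every unit solution $x$ of (1) is within $o(1)$ of $\mathcal G$, so $e\cdot x>0$. Likewise $e\cdot y>0$ for every unit $y\in Q$ with $\Pi_P(ry)=0$. If (2) were infeasible, Farkas' lemma would give such a $y$ supported on the free columns, a contradiction. The dual is feasible for the same reason. This proves the first two claims.

By symmetry assume $v\ge0$. Take $x=w/|w|$ and $\kappa=\min(1,v/|w|)$. The left side in Lemma 2 vanishes, so $\kappa+\operatorname{dist}(x,\mathcal G)^2\le Cn^{-0.04}$. Since $1/|w|=e\cdot x$, the claims about $w$ and $v$ follow. Finally $|q|\ge T^{-1/2}$, so
$$
|\Pi_P(rq/|q|)|\le\sqrt N\,v/|q|\le Cn^{0.46}.
$$
Lemma 2 for $-r^\top$, with $\kappa=0$, gives the claims about $q$. ∎

We can now dispose of atoms. Add independent uniform noise from $[-n^{-3},n^{-3}]$ to the entries. By (3) and (8), applied to both matrices, $v$ changes by $O(n^{-3})$ w.h.p. It therefore suffices to prove part (a) for the smoothed and rescaled law, and part (b) follows from (a) by Corollary 3. **For the rest of this section $\xi$ is atomless.**

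### 3.3. An exact law for the equilibrium

We count all free indices as belonging to the supports of $w$ and $q$. The *core* of an equilibrium is the submatrix of $r$ on these supports. Let $K$ and $K^*$ be its numbers of constrained rows and columns. Define the out-of-sample violation probabilities
$$
p=\mathbb P_{\boldsymbol\xi}(q\cdot\boldsymbol\xi>v),\qquad p^*=\mathbb P_{\boldsymbol\xi}(w\cdot\boldsymbol\xi<v).
$$
Below, $N'$, $T'$ and the law of $\xi$ are held fixed while $N$ and $T$ vary.

**Lemma 4.** *Almost surely there is at most one equilibrium, and its core is square: $K+N'=K^*+T'$. There is a measure $\nu$, not depending on $N$ or $T$, such that the core has the sub-probability law*
$$
d\mathbb P_{N,T}=\binom NK\binom T{K^*}(1-p)^{N-K}(1-p^*)^{T-K^*}\,d\nu.\tag{9}
$$

*Proof.* A non-zero polynomial in independent atomless variables is almost surely non-zero. Hence all square submatrices of $r$ are invertible. So are all square matrices obtained by bordering a submatrix with one row or one column that is a non-zero restriction of $e$.

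Let $S$ be the support of $w$, and let $J$ be the set of columns where the constraint in (2) is an equality. By complementary slackness $J$ contains the support of $q$, and hence a constrained column. The non-zero vector $(-v,w_S)$ annihilates $r_{S,J}$ bordered by the row $e_J$, so $|J|\le|S|$. Similarly, the number of rows tight for $q$ is at most $|\operatorname{supp}q|$. These rows include $S$, so all four cardinalities agree.

Thus $q$ determines $S$ and $J$ for every optimal $w$. The difference of two optimal vectors annihilates the invertible matrix $r_{S,J}$, so $w$ is unique. The same holds for $q$.

A given square submatrix containing all free indices is the core exactly when three conditions hold:

1. It has an equilibrium with all constrained weights positive.
2. Each of the other $N-K$ constrained rows satisfies $r_i\cdot q\le v$.
3. Each of the other $T-K^*$ constrained columns satisfies $w\cdot r^t\ge v$.

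Given the submatrix, the inequalities in 2 and 3 involve disjoint sets of independent entries. This proves (9), with $\nu$ the sum over all sizes of the product law restricted to condition 1. ∎

Define
$$
Z_1=\frac{2(K-Np)}{\sqrt N},\qquad Z_2=\frac{2(K^*-Tp^*)}{\sqrt T},
$$
and set them to zero if there is no equilibrium. Because the core is square, we have the exact balance equation
$$
N\Big(\frac12-p\Big)+T\Big(p^*-\frac12\Big)=d-d^*+\frac{\sqrt NZ_1-\sqrt TZ_2}{2}.\tag{10}
$$

**Proposition 5.** *The vector $Z=(Z_1,Z_2)$ is tight. For critical sizes it converges to a standard Gaussian vector. Moreover, for critical sizes, a property of the core that holds w.h.p. continues to hold w.h.p. when $N$ and $T$ are changed by $O(\sqrt n)$.*

*Proof.* By (9), replacing $N$ by $N+j$ multiplies the density by
$$
\rho_j=\prod_{l=1}^{j}a_l\quad(j\ge0),\qquad \rho_j=\prod_{l=j+1}^{0}a_l^{-1}\quad(j<0),
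$$
on the set $\{K\le\min(N,N+j),\ p<1\}$, where
$$
a_l=\frac{(N+l)(1-p)}{N+l-K}=1+\frac{K-(N+l)p}{N+l-K}.
$$
The integral of $\rho_j$ over this set is at most one.

Take $j=\lfloor\sqrt N\rfloor$ and $x>0$. If $K-Np\ge(x+1)\sqrt N$, every factor of $\rho_j$ is at least $1+x/(2\sqrt N)$, so $\rho_j\ge x/4$. If $K-Np\le-(x+1)\sqrt N$, then $p<1$ almost surely by (9), and similarly $\rho_{-j}\ge x/4$. Markov's inequality gives tightness of $Z_1$. The argument for $Z_2$ is the same.

Now let the sizes be critical. Corollary 3 and (6) show that $p,p^*\to1/2$ in probability. Change the sizes by $\lfloor\theta_1\sqrt N\rfloor$ and $\lfloor\theta_2\sqrt T\rfloor$, with $\theta=(\theta_1,\theta_2)$ bounded. Let $\rho$ be the resulting density ratio. Keeping the original sizes in the definition of $Z$, put
$$
E_M=\{\|Z\|_\infty\le M,\ \ p,p^*\in[\tfrac13,\tfrac23]\}.
$$
Under either law, the lower limit of the probability of $E_M$ tends to one as $M\to\infty$. Indeed, the changed sizes are also critical, and changing $N$ by $O(\sqrt n)$ changes $K-Np$ by $O(\sqrt n)$. On $E_M$ the ratio $\rho$ is bounded above and below by positive constants, which proves the last claim.

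When $Z_1$ is bounded and $p\to1/2$, we have $\log a_l=Z_1/\sqrt N-l/N+o(N^{-1/2})$ uniformly for $l=O(\sqrt N)$. Hence, under the original law,
$$
\log\rho=\theta\cdot Z-\tfrac12|\theta|^2+o_P(1).
$$
Let $Z^\infty$ be a subsequential limit of $Z$, and fix $\theta$. The quantity $\mathbb E[\rho;E_M]$ is the probability of $E_M$ under the changed sizes. Let $n\to\infty$, and then $M\to\infty$ through continuity points. We obtain $\mathbb E\exp(\theta\cdot Z^\infty-|\theta|^2/2)=1$ for every $\theta$. Thus $Z^\infty$ is standard Gaussian. ∎

### 3.4. Absence of large weights

To extract $v$ from (10), we need $p$ and $p^*$ up to an error $o(n^{-1/2})$. This requires control of the third moments of the weights, which (7) does not provide. We first show that all weights are small if a few additional assets improve the value only slightly.

Write $v(N,T)$ for the value (2), with all sizes taken from one infinite array. It is non-decreasing in $N$ and non-increasing in $T$.

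**Lemma 6.** *Let the sizes be near-critical. Fix $\varepsilon\in(0,1/2)$, put $k=\lceil n^\varepsilon\rceil$, and let $\delta\in[n^{-2},n^{-1}]$ be deterministic. If $v(N+k,T)-v(N,T)\le\delta$ w.h.p., then $\|w\|_\infty\le\delta\sqrt n$ w.h.p.*

*Proof.* By (8), choose a constant $R$ such that the dual solutions at both sizes have norm at most $R/\sqrt n$ w.h.p. Let $Y(\tau)$ be the set of $y\in Q$ with
$$
e\cdot y=1,\quad |y|\le R/\sqrt n,\quad r_i\cdot y\le\tau\ \ (i\text{ constrained}),\quad r_i\cdot y=0\ \ (i\text{ free}).
$$
Let $Y_i(\tau)$ be the same set without the condition from row $i$. For a non-empty set $Y$ put $\omega(Y)=\mathbb E\sup_{y\in Y}\zeta\cdot y$, where $\zeta$ is a vector of independent fair signs.

*Step 1: w.h.p. $\omega(Y(v+\delta))\ge k^{1/3}/\sqrt n$.* We use the small-ball argument of [13]. Condition on a matrix $r$ for which Corollary 3 holds but this inequality fails, and write $Y=Y(v+\delta)$. Let $b_1,\dots,b_k$ be the additional rows, and put
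$$
W=\sup_{y\in Y}\Big[\mathbb E(y\cdot\boldsymbol\xi)_+-\frac1k\sum_{l}(b_l\cdot y)_+\Big].
$$
Symmetrization and contraction give $\mathbb EW\le(2/k)\,\mathbb E\sup_{y\in Y}b\cdot y$, where $b=\sum_l\zeta_lb_l$.

Given the signs, the coordinates of $b$ are independent and centered. A second symmetrization and contraction, now over the coordinates, and Hoeffding's inequality give
$$
\mathbb EW\le\frac4k\,\mathbb E\|b\|_\infty\,\omega(Y)\le CB\sqrt{\frac{\log n}{k}}\;\omega(Y)=o(n^{-1/2}).
$$
Evaluating at a single point of $Y$ shows that the negative part of $W$ has mean at most $R/\sqrt{nk}$. Hence $\mathbb E|W|=o(n^{-1/2})$.

Every $y\in Y$ has $|y|\ge T^{-1/2}$. By (6), with conditional probability tending to one,
$$
\max_l b_l\cdot y\ge c/\sqrt n>v+\delta\qquad\text{for all }y\in Y.
$$
On the other hand, w.h.p. the dual solution of the enlarged problem lies in $Y$ and satisfies $b_l\cdot y\le v+\delta$ for all $l$. The matrices on which we conditioned therefore have total probability $o(1)$.

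*Step 2: every row takes large values of both signs.* Both $\xi$ and $-\xi$ dominate $a\zeta_1$ in the convex order, where $a=\mathbb E|\xi|/4\ge c$. Indeed, for $|s|\le a$,
$$
\mathbb E(\pm\xi-s)_+\ge a\ge\mathbb E(a\zeta_1-s)_+,
$$
and for $|s|>a$ the comparison follows from Jensen's inequality.

The row $r_i$ is independent of $Y_i(\tau)$. Applying the convex order one coordinate at a time, and then Talagrand's inequality, we find that w.h.p.
$$
\sup_{y\in Y_i(\tau)}(\pm r_i\cdot y)\ \ge\ c\,\omega(Y_i(\tau))-\frac{B\log n}{\sqrt n}.
$$
By a union bound this holds simultaneously for both signs, all $i$, and all $\tau\in\delta\mathbb Z\cap[-1,1]$ for which the set is non-empty.

*Step 3.* Choose $\tau\in\delta\mathbb Z\cap[v+\delta,v+2\delta]$. Then $Y_i(\tau)\supset Y(v+\delta)$ and $|\tau|\le n^{-1/2}$. Since $k^{1/3}\gg B\log n$, for each $i$ there is $y\in Y_i(\tau)$ with $w_i\,r_i\cdot y\le-3|w_i|/\sqrt n$. By (3),
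$$
v\le w\cdot ry\le-\frac{3|w_i|}{\sqrt n}+\tau(1-e_iw_i)\le\tau-\frac{2|w_i|}{\sqrt n}.
$$
As $\tau-v\le2\delta$, the lemma follows. ∎

A small value has small increments on average over nearby sizes, and so gives small weights. By (10), small weights in turn give a smaller value. We now iterate these two implications.

**Proposition 7.** *For critical sizes and every $\varepsilon>0$, w.h.p. $\|w\|_\infty,\|q\|_\infty\le n^{-1+\varepsilon}$.*

*Proof.* The sequence $u_s=v(N+s,T-s)$ is non-decreasing in $s$. For $\theta\in(1/2,1]$ consider the statement

> $A(\theta)$: for every $\varepsilon>0$, w.h.p. $|u_s|\le n^{\theta-3/2+\varepsilon}$ for all $|s|\le n^{\min(\theta,4/5)}$.

Corollary 3 at the two extreme values of $s$ gives $A(1)$.

Assume $A(\theta)$. Let $1/2\le\theta'<\min(\theta,4/5)$ with $\theta-\theta'\le1/4$, and let $\varepsilon$ be small. Put $m=\lceil n^{\theta'}\rceil$, $k=\lceil n^\varepsilon\rceil$ and $M=n^{\theta-3/2+\varepsilon}$. Let $\bar u_s$ be $u_s$ truncated to $[-M,M]$. Monotonicity gives
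$$
\sum_{m\le s<2m}\mathbb E(\bar u_{s+k}-\bar u_{s-k})\le4kM.
$$
By Markov's inequality and $A(\theta)$, there is a deterministic $s\in[m,2m)$ such that w.h.p.
$$
u_{s+k}-u_{s-k}\le n^{\theta-\theta'-3/2+3\varepsilon}.
$$
This difference bounds the effect of adding $k$ rows, or $k$ columns, at the sizes $(N+s,T-s)$. Lemma 6 and its counterpart for columns show that at these sizes, w.h.p.,
$$
\|w\|_\infty,\ \|q\|_\infty\le n^{\theta-\theta'-1+3\varepsilon}.\tag{11}
$$
The same holds for some $s\in(-2m,-m]$.

First take $\theta'=\theta/2+1/4$. By (6), (8) and (11),
$$
p=\Phi(-v/|q|)+O(n^{\theta'-1+3\varepsilon}),\qquad p^*=\Phi(v/|w|)+O(n^{\theta'-1+3\varepsilon}).
$$
Insert this into (10) at the sizes $(N+s,T-s)$. Since $Z$ is tight, w.h.p.
$$
(N+s)\Big[\Phi\Big(\frac{u_s}{|q|}\Big)-\frac12\Big]+(T-s)\Big[\Phi\Big(\frac{u_s}{|w|}\Big)-\frac12\Big]=O(n^{\theta'+3\varepsilon}).
$$
Both terms have the sign of $u_s$, and the arguments of $\Phi$ tend to zero by (7) and (8). Hence $|u_s|\le Cn^{\theta'-3/2+3\varepsilon}$. This holds for one $s\ge m$ and one $s\le-m$, so monotonicity gives $A(\theta')$.

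Each step halves $\theta-1/2$. After finitely many steps, $A(\theta)$ holds with $\theta$ as close to $1/2$ as we wish. Now use (11) with $\theta'=1/2$. It proves the proposition at sizes that differ from $(N,T)$ by $O(\sqrt n)$. The conclusion is a property of the core, so Proposition 5 transfers it to $(N,T)$. ∎

### 3.5. The contribution of the skewness

**Lemma 8.** *Let $x$ be a deterministic unit vector with $\|x\|_\infty\le n^{-0.49}$ and $\operatorname{dist}(x,\mathcal G)\le Cn^{-0.02}$. Uniformly in such $x$ and in $\tau\in\mathbb R$,*
$$
\mathbb P(x\cdot\boldsymbol\xi\le\tau)=\Phi(\tau)+\frac{\mu_3\varphi_0N}{3d^{3/2}}(1-\tau^2)\varphi(\tau)+o(n^{-1/2}).
$$

*Proof.* For a nearest point $g\in\mathcal G$ we have $|\sum x_i^3-\sum g_i^3|\le Cn^{-0.49}|x-g|=o(n^{-1/2})$. Hence
$$
\sum_ix_i^3=2\varphi_0Nd^{-3/2}+o(n^{-1/2}).
$$
Let $\chi$ be the characteristic function of $\xi$, and put $F(u)=\prod_i\chi(x_iu)$. By Esseen's smoothing inequality [15, Ch. XVI], it suffices to show for every fixed $M$ that
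$$
\int_{|u|\le M\sqrt n}\Big|F(u)-e^{-u^2/2}\Big(1+\frac{(\mathrm iu)^3}{6}\,\mathbb E\xi^3\sum_ix_i^3\Big)\Big|\frac{du}{|u|}=o(n^{-1/2}).
$$
For $|u|\le n^{0.01}$, Taylor expansion of $\log\chi$ bounds the difference by $Cn^{-0.98}(u^4+u^6)e^{-u^2/2}$.

For larger $|u|$ the Gaussian term is negligible, and we use
$$
|F(u)|^2\le e^{-S(u)},\qquad S(u)=\sum_{i\text{ constrained}}\big(1-|\chi(x_iu)|^2\big).
$$
The empirical law of $\sqrt d\,x_i$ over these $i$ tends to that of $G_+$. In particular a positive fraction of them lie in $[1,2]$, so $S(u)\ge cu^2$ for $|u|\le c\sqrt n$.

For $c\sqrt n\le|u|\le M\sqrt n$ we have, uniformly,
$$
S(u)/N=1-\mathbb E|\chi_0(G_+u/\sqrt d)|^2+o(1),
$$
where $\chi_0$ is the characteristic function of the original law. Since $|\chi_0|<1$ outside a countable set, the right side is bounded away from zero by continuity and compactness. This is true for lattice laws as well. The range $|u|>n^{0.01}$ therefore contributes $o(n^{-1/2})$. ∎

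*Proof of Theorem 1.* By Corollary 3 and Proposition 7, Lemma 8 applies w.h.p. to $w/|w|$, and its counterpart applies to $q/|q|$. Equation (10) gives
$$
N\big[\Phi(v/|q|)-\tfrac12\big]+T\big[\Phi(v/|w|)-\tfrac12\big]=O_P(\sqrt n),
$$
so $v=O_P(1/n)$. We may now linearize in Lemma 8. Using (8) and $\varphi_0^2=1/(2\pi)$, we find
$$
\begin{aligned}
p^*-\frac12&=\frac{N}{2\pi\sqrt d}\Big(v+\frac{\mu_3}{3d}\Big)+o_P(n^{-1/2}),\\
\frac12-p&=\frac{T}{2\pi\sqrt d}\Big(v+\frac{\mu_3}{3d}\Big)+o_P(n^{-1/2}).
\end{aligned}\tag{12}
$$
Substitution in (10) gives (4). For (5), write
$$
2(K+N')=(K+N')+(K^*+T')=d+d^*+N\big(p-\tfrac12\big)+T\big(p^*-\tfrac12\big)+\frac{\sqrt NZ_1+\sqrt TZ_2}{2}.
$$
By (12), the terms containing $p$ and $p^*$ cancel up to $o_P(\sqrt n)$. Lemma 4 and Proposition 5 complete part (c). Parts (a) and (b) follow from (4) by the reductions in Sections 3.1 and 3.2. ∎

## 4. Related problems

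### 4.1. Zero-sum games with skewed pay-offs

Let $v_n$ be the value of an $n\times n$ game with i.i.d. pay-offs of mean $m$, variance $\sigma^2>0$ and skewness $\mu_3$, with all moments finite. Theorem 1 with $N=T=n$ and $N'=T'=0$ gives
$$
\frac{n(v_n-m)}{\sigma}\Longrightarrow\mathcal N\Big(-\frac23\mu_3,\ \frac{\pi^2}{4}\Big),\qquad \mathbb P(v_n>m)\to\Phi\Big(-\frac{4\mu_3}{3\pi}\Big).
$$
Exponential pay-offs have $\mu_3=2$, which gives the probability quoted in the introduction. For win–lose games, whose entries equal $1$ with fixed probability $a\in(0,1)$ and $0$ otherwise,
$$
n(v_n-a)\Longrightarrow\mathcal N\Big(-\frac23(1-2a),\ \frac{\pi^2}{4}a(1-a)\Big).
$$

For atomless pay-offs, the number $K$ of strategies used by each player satisfies $(K-n/2)/\sqrt n\Rightarrow\mathcal N(0,1/8)$, and is asymptotically independent of the value. For symmetric laws these limits agree with [10].

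### 4.2. Apparent arbitrage

Consider $N$ assets that cannot be sold short and $N'=O(N)$ assets that can, with returns as in Theorem 1 and $T'=0$. Let $T_c$ be the first sample length at which every non-zero admissible position has made a loss at least once. By Theorem 1(b),
$$
\frac{1}{\sqrt{2(N+N')}}\left(T_c-(N+2N')+\frac{4\mu_3N}{3\pi\sqrt{N/2+N'}}\right)\Longrightarrow\mathcal N(0,1).
$$
Negative skewness therefore prolongs a spurious arbitrage, by an amount comparable to the whole width of the transition.

## 5. Discussion

The shift has a simple interpretation. By Lemma 8, $-\mu_3/(3d)$ is, up to $o(1/n)$, the median of the out-of-sample return of the optimal portfolio. Under the hypotheses of Theorem 1, the critical law is universal once the value is measured from this median instead of from the mean.

The displacement of the transition is proportional to $NT$, so it comes from having sign constraints on both sides of the duality. It vanishes formally for the pure dichotomy problem ($N=0$) and for the vanishing of the no-short variance ($T=0$) studied in [1]. These two endpoints are outside our theorem. We also make no claim about fluctuations away from the critical window, where $p$ and $p^*$ depend at the relevant order on the fluctuations of $|w|$ and $|q|$. Finally, a finite third moment is the natural hypothesis for Theorem 1, and whether it suffices is left open.

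## Appendix A. Comparison with Gaussian returns

We prove Lemma 2. The separation of large and small coordinates follows Oymak and Tropp [7], and the replacement of entries is Lindeberg's method [17].

We use Gordon's inequality in the following form [16]. Let $\mathcal X,\mathcal Y$ be compact sets and $\psi$ a continuous function. Let $\Gamma$ be a standard Gaussian matrix and $g,h$ independent standard Gaussian vectors. Then
$$
\mathbb P\Big(\min_{\mathcal X}\max_{\mathcal Y}\,[x\cdot\Gamma y+\psi(x,y)]<s\Big)\le2\,\mathbb P\Big(\min_{\mathcal X}\max_{\mathcal Y}\,\big[|x|\,g\cdot y-|y|\,h\cdot x+\psi(x,y)\big]\le s\Big).
$$

**Discretization.** Since $\|r\|\le CBn$, rounding changes the two sides of Lemma 2 by $o(1)$. We may thus assume that $\kappa\in n^{-1}\mathbb Z$, that the coordinates of $x\in P$ lie in $n^{-3}\mathbb Z$, and that $1-n^{-2}\le|x|^2\le1$.

Write $x=z+x'$, where $z$ retains the coordinates of modulus greater than $n^{-0.45}$. There are at most $n^{0.9}$ of these, and hence at most $\exp(n^{0.9+o(1)})$ pairs $(\kappa,z)$. Fix one pair; all estimates below are uniform in it.

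Let $\mathcal X$ be the set of corresponding vectors $x'$. Let $\mathcal Y$ be an $n^{-2}$-net of
$$
\{y\in Q:\ |y|=1,\ \|y\|_\infty\le Bn^{-1/2}\log^2n\}.
$$
Both sets can be taken to have $\exp(O(n\log n))$ elements. For a small constant $c_0>0$ put
$$
\Psi(r)=\min_{x'\in\mathcal X}\max_{y\in\mathcal Y}\Big[y\cdot\big(\kappa e-r^\top(z+x')\big)-c_0\sqrt n\,\big(\kappa+\operatorname{dist}(z+x',\mathcal G)^2\big)\Big].
$$
We have $y\cdot u\le|\Pi_Qu|$ for every $u$ and every $y\in\mathcal Y$. By a union bound it therefore suffices to prove
$$
\mathbb P\big(\Psi(r)<-\tfrac12n^{0.46}\big)\le\exp(-cn^{0.91}).\tag{13}
$$

**The Gaussian problem.** Let $\tilde r$ be $r$ with the rows outside the support of $z$ replaced by standard Gaussian rows. Put
$$
\sigma=\sqrt{1-|z|^2},\qquad u=\kappa e-r^\top z+\sigma g.
$$
Then $\big||x'|-\sigma\big|\le1/n$. The coordinates of $u$ are independent and have bounded fourth moments.

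The function $f(s)=\mathbb E(s+\sigma G)_+^2$ is convex, and $f''\ge1$ on $(0,\infty)$. Thus $f(s)\ge\sigma^2/2+f'(0)s+s_+^2/2$. Applying this to the centered variable $-z\cdot r^t$ and using (6) gives
$$
\mathbb EV_+^2\ge\sigma^2/2+c|z|^2,\qquad V=-z\cdot r^t+\sigma g_t.
$$
Also $(\kappa+V)_+^2\ge V_+^2+2\kappa V_+$. We have $\mathbb EV_+\ge c$, because $V$ is centered with variance one and bounded fourth moment. Each free coordinate of $u$ has second moment $1\ge\sigma^2$. Altogether
$$
\mathbb E|\Pi_Qu|^2\ge\sigma^2d^*+cn(\kappa+|z|^2).
$$
By Chebyshev's inequality, w.h.p.
$$
|\Pi_Qu|\ge\sigma\sqrt{d^*}+c_1\sqrt n\,(\kappa+|z|^2)-\log n,
$$
where $c_1>0$ does not depend on $c_0$. The right side is at least $c\sqrt n$, and $\|u\|_\infty\le B\log n$ w.h.p. by Hoeffding's inequality. So $\Pi_Qu/|\Pi_Qu|$ is within $n^{-2}$ of $\mathcal Y$.

On the other side, $h\cdot x'\le|\Pi_Ph|\,\hat h\cdot x'$. Moreover, w.h.p. $\hat h\in\mathcal G$ and $|\Pi_Ph|=\sqrt d+O(\log n)$. Since $\sqrt d-\sqrt{d^*}=O(n^{0.3})$, the auxiliary min–max in Gordon's inequality is w.h.p. at least
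$$
\min_{x'\in\mathcal X}\Big[\sqrt d\,(\sigma-\hat h\cdot x')+c_1\sqrt n\,(\kappa+|z|^2)-c_0\sqrt n\,\big(\kappa+|z+x'-\hat h|^2\big)\Big]-Cn^{0.3}.
$$
Up to errors $O(1/n)$, the quantity $\sigma-\hat h\cdot x'$ is non-negative and satisfies
$$
2(\sigma-\hat h\cdot x')=|\hat h-x'|^2-(1-\sigma)^2\ge\tfrac12|z+x'-\hat h|^2-2|z|^2.
$$
For small $c_0$ the bracket is therefore at least $-o(1)$. Gordon's inequality, applied conditionally on the rows that were not replaced, gives $\Psi(\tilde r)\ge-Cn^{0.3}$ w.h.p.

As a function of the Gaussian entries, $\Psi(\tilde r)$ is $1$-Lipschitz. In the other entries it has bounded differences whose squares sum to at most $CB^4\log^4n$. It is thus subgaussian with variance proxy $n^{o(1)}$, and its mean is at least $-Cn^{0.3}$. With $\lambda=n^{0.45}$ we obtain
$$
\log\mathbb Ee^{-\lambda\Psi(\tilde r)}\le n^{0.9+o(1)}.\tag{14}
$$

**Replacement.** Put $\beta=n^{0.55}$. Define $\Psi_\beta$ by replacing the maximum in $\Psi$ by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ and the minimum by $-\beta^{-1}\log\sum e^{-\beta(\cdot)}$. Then $|\Psi-\Psi_\beta|\le n^{0.45+o(1)}$.

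Consider one entry $a$ in a row outside the support of $z$. Its coefficient $x_i'y_t$ has modulus at most $m=n^{-0.95+o(1)}$. Differentiating the two logarithmic sums gives $|\partial_a^j\Psi_\beta|\le C\beta^{j-1}m^j$ for $j=1,2,3$. Hence $H(a)=e^{-\lambda\Psi_\beta}$ satisfies
$$
|H'''(a)|\le C\lambda\beta^2m^3H(a),\qquad e^{-\lambda m|a|}\le H(a)/H(0)\le e^{\lambda m|a|}.
$$
The variables $\xi$ and $G$ have the same first two moments, and $\lambda mB\to0$. Taylor's formula therefore gives
$$
\mathbb EH(\xi)\le(1+C\lambda\beta^2m^3)\,\mathbb EH(G).
$$
Replacing the $O(n^2)$ entries one at a time increases the logarithm of the expectation by at most $Cn^2\lambda\beta^2m^3=n^{0.7+o(1)}$. Passing between $\Psi$ and $\Psi_\beta$ costs at most $n^{0.9+o(1)}$. Thus (14) also holds for $r$, and Markov's inequality gives (13). ∎
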